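# Which Probabilistic Choice Rules Learn Equilibrium in Games of Common Interest?

Claude

*Autonomous unpublished manuscript*

We characterize the probabilistic choice rules under which fictitious play converges to the set of boundedly rational Nash equilibria in every finite game of common interest. Rules are smooth, strictly monotone, constant at complete ties, and of full range. Either all real utilities or arbitrarily high rationality parameters are admitted. Convergence holds if and only if every player acts as if maximizing the same increasing transformation of expected payoff, plus a personal taste for randomization. Otherwise there is a game with many players and a unique equilibrium in which beliefs almost surely fail to converge. In that case the learning dynamic can also approximate, after a change of time scale, any smooth flow without rest points on a closed manifold. Among ratio rules on positive utilities with at least three strategies, only the exponential form and the power form with a common utility origin satisfy the condition. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

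## 1. INTRODUCTION

A theory of boundedly rational play must say how utilities become choice probabilities. It must also say how players come to hold equilibrium beliefs. The first question is usually settled by choosing a convenient functional form, and the second by studying a learning process. This paper shows that the second question severely restricts the answer to the first.

Chen, Friedman, and Thisse (1997) take up both questions. Their players do not maximize. They choose each strategy with probability proportional to a power of its subconscious utility, in the tradition of Luce (1959), whereas McKelvey and Palfrey (1995) use an exponential weight. Chen *et al.* prove that fictitious play converges in any game with positive payoffs when the rationality parameters are small enough. They observe that many other monotone choice rules would serve equally well. Their argument rests on a contraction property that is generally lost as rationality increases, so it leaves open which rules permit learning when players respond strongly to payoffs.

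Since fictitious play can cycle even with fully rational players (Shapley, 1964), the natural test is a class of games in which such players do learn. We take games in which everyone receives the same payoff, where convergence was proved by Monderer and Shapley (1996). Building on Fudenberg and Kreps (1993) and Benaïm and Hirsch (1999), Hofbauer and Sandholm (2002) and Hofbauer and Hopkins (2005) proved convergence in these games for players who maximize expected payoff plus an additive perturbation. That class contains the exponential rule but excludes the power rule, which is sensitive to the utility origin. Integrability conditions also serve as sufficient conditions for convergence in Hofbauer and Sandholm (2009) and Benaïm (2014), and Sandholm (2014) interprets them through cycles in payoffs. Liang, Mohammadi, and Zhang (2026) study a different departure, in which players respond exactly to nonexpected utilities. We know of no earlier necessary and sufficient condition on the choice rule in fictitious play.

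The condition found here is that each player $i$, facing the utility vector $u$, chooses the mixed strategy $x$ that maximizes

$$\phi(x\cdot u)+h_i(x).$$

The function $h_i$ may differ across players, but the increasing function $\phi$ must be common to all. We call it a *common scale*. The exponential rule has a linear scale and the power rule has a logarithmic one.

The rules we consider are smooth, strictly monotone, and constant at complete ties. Sufficiency is proved for rules with full range. Necessity is proved when either all real utilities or arbitrarily high rationality parameters are admitted, and it uses games with many players. Under these assumptions there are only two possibilities:

- There is a common scale, and beliefs converge to the set of equilibria with probability one in every game of common interest.
- There is none, and in some such game they converge with probability zero. In other such games the learning dynamic has large stable cycles or chaotic attractors.

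The condition asks for much more than integrability. Every rule of the form $f(u_j)/\sum_k f(u_k)$ is proportional to a gradient. Yet, on positive utilities and with three or more strategies, only the two forms discussed by Chen *et al.* have a scale. Even these two cannot be mixed: one exponential player among many sufficiently rational power players can prevent convergence. We also obtain a converse to the theorem of Hofbauer and Sandholm on potential games.

Two ideas are borrowed from outside economics. A common scale is an integrating factor that depends only on a quantity shared by all parts of a system, which is the role of temperature in Carathéodory (1909). Our construction of complicated attractors uses the method by which Tao (2017) embeds flows in potential wells: average a one-form along the flow, turn it into a metric, and apply Nash's embedding theorem. Andrade, Frongillo, and Piliouras (2021) prove a related universality result for replicator dynamics in unrestricted matrix games.

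Section 2 describes choice rules and games, and Section 3 develops the notion of a scale. Section 4 proves the results on learning. Concluding remarks are in Section 5.

## 2. THE SINGLE PERIOD MODEL

Utilities lie in an open interval $I\subseteq\mathbb R$. The set of mixed strategies over $m\ge2$ alternatives is $\Delta_m$, its relative interior is $\Delta_m^\circ$, and $\mathbf 1$ is a vector of ones. Smooth means infinitely differentiable.

**DEFINITION 1.** A *choice rule* is a smooth map $C:I^m\to\Delta_m^\circ$ such that

(A1) $\partial C_j/\partial u_k<0$ whenever $j\ne k$;

(A2) $C(v\mathbf 1)$ does not depend on $v\in I$.

Its expected utility is $\pi(u)=C(u)\cdot u$. The rule has *full range* if $u\mapsto(C(u),\pi(u))$ maps $I^m$ onto $\Delta_m^\circ\times I$.

Condition (A2) holds, in particular, if equal utilities receive equal probabilities. The leading examples are the *ratio rules*

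$$C_j(u)=\frac{f(u_j)}{\sum_{k=1}^m f(u_k)},\tag{1}$$

where $f$ is smooth, $f>0$, and $f'>0$. Such a rule has full range if $f$ maps $I$ onto $(0,\infty)$, as is seen by setting $u_j=f^{-1}(\tau x_j)$ and varying $\tau>0$. This covers $e^{\mu v}$ on $\mathbb R$ and $v^\mu$ on $(0,\infty)$ for every rationality parameter $\mu>0$.

Let $\mathcal F$ be a nonempty family of choice rules on $I$, possibly with different values of $m$. A *team game* for $\mathcal F$ is a finite game with a common payoff taking values in $I$, in which each player $i$ uses some rule $C^i\in\mathcal F$. Several players may use the same rule.

Let $S$ be the set of mixed strategy profiles and $\Pi(s)$ the expected common payoff. Let $U^i(s)$ list the expected payoffs of player $i$'s pure strategies against $s^{-i}$, so that $s^i\cdot U^i(s)=\Pi(s)$. The boundedly rational best reply is

$$\beta^i(s)=C^i(U^i(s)).$$

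A fixed point of $\beta$ is a *boundedly rational Nash equilibrium*, or simply an equilibrium.

The negative results require that players can be given strong incentives. Define the *sensitivity* of a rule by

$$c(v)=\frac{\partial C_1}{\partial u_1}(v\mathbf 1).$$

It is positive by (A1), since probabilities sum to one.

**DEFINITION 2.** The family $\mathcal F$ is *rich* if $I=\mathbb R$, or if there is a function $c$ such that, for arbitrarily large numbers $\lambda$, some rule in $\mathcal F$ has sensitivity $\lambda c$.

Thus a single rule on $\mathbb R$ is a rich family. On any interval, a family is rich if it contains the ratio rules with weights $f^\mu$ for fixed $f$ and $m$ and arbitrarily large $\mu$. Their sensitivities are $\mu(m-1)f'/(m^2f)$.

## 3. A COMMON SCALE OF UTILITY

In this section we define a scale and show that, for rules with full range, having one amounts to a particular kind of maximization.

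**DEFINITION 3.** A smooth function $\phi:I\to\mathbb R$ with $\phi'>0$ is a *scale* for the rule $C$ if there is a function $V$ on $I^m$ with

$$\nabla V(u)=\phi'(\pi(u))\,C(u).\tag{2}$$

It is a *common scale* for $\mathcal F$ if it is a scale for every rule in $\mathcal F$.

Table I gives three examples, each verified by differentiation. In each case the scale is independent of $\mu$ and $m$.

**TABLE I. Scales of Ratio Rules**

| $f(v)$ | Interval | $\phi(v)$ | $V(u)$ |
|---|---|---|---|
| $e^{\mu v}$ | $\mathbb R$ | $v$ | $\mu^{-1}\log\sum_j e^{\mu u_j}$ |
| $(v-b)^\mu$ | $(b,\infty)$ | $\log(v-b)$ | $(\mu+1)^{-1}\log\sum_j(u_j-b)^{\mu+1}$ |
| $(b-v)^{-\mu}$ | $(-\infty,b)$ | $-\log(b-v)$ | $(\mu-1)^{-1}\log\sum_j(b-u_j)^{1-\mu}$ |

When $\mu=1$ in the last row, take $V=-m^{-1}\sum_j\log(b-u_j)$.

Every ratio rule becomes a gradient when multiplied by $\sum_kf(u_k)$. What is restrictive in Eq. (2) is that the multiplier may depend only on expected utility.

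**LEMMA 1.** *Let $\phi$ be a scale for $C$, and put $r=-\phi''/\phi'$.*

*(i) The kernel of $DC(u)$ is spanned by the vector*

$$k=\mathbf 1+r(\pi(u))\,\bigl(u-\pi(u)\mathbf 1\bigr),\tag{3}$$

*and this vector is strictly positive.*

*(ii) If $u'\ne u$ and $C(u')\cdot(u-u')=0$, then $V(u)>V(u')$ and $C(u)\cdot(u-u')>0$.*

*Proof.* Write $x=C(u)$ and $D=DC(u)$. The matrix $D$ has zero column sums and negative off-diagonal entries. Apply the Perron–Frobenius theorem to $\mathrm{Id}-\varepsilon D$ for small $\varepsilon>0$. It shows that the kernel of $D$ is spanned by a strictly positive vector $k$, which we normalize by $x\cdot k=1$. Hence $D$ maps $x^\perp$ bijectively onto $\mathbf 1^\perp$.

Since $\nabla\pi=x+D^{\mathsf T}u$, differentiation of Eq. (2) gives

$$\nabla^2V=\phi'\,\bigl[D-r\,x\,(x+D^{\mathsf T}u)^{\mathsf T}\bigr].$$

For $w\in x^\perp$, symmetry of this matrix yields

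$$0=w\cdot\nabla^2V\,k=k\cdot\nabla^2V\,w=\phi'\,(k-ru)\cdot Dw.$$

Thus $k-ru$ is a multiple of $\mathbf 1$, and the normalization gives Eq. (3).

On $x^\perp$ the Hessian is $\phi'$ times the form $w'\cdot Dw$, which is therefore symmetric. We claim that this form is positive definite. For $\tau\in[0,1]$ let

$$D_\tau=(1-\tau)D+\tau\,(\operatorname{diag}x-xx^{\mathsf T}).$$

Each $D_\tau$ has zero column sums and negative off-diagonal entries, and it defines a symmetric form on $x^\perp$. If $w\in x^\perp$ is in the null space of that form, then $D_\tau w$ is a multiple of $x$ whose entries sum to zero. Hence $D_\tau w=0$, so $w$ is a multiple of a positive vector, and therefore $w=0$. The forms are thus all nondegenerate and have the same signature. At $\tau=1$ the form is $\sum_jx_jw_j^2$, which proves the claim.

For (ii), let $\psi(\tau)=V(u'+\tau(u-u'))$. By Eq. (2) and the claim, $\psi''>0$ wherever $\psi'=0$. Since $\psi'(0)=0$, it follows that $\psi'>0$ on $(0,1]$. This gives both inequalities. ■

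Equation (3) determines $r$ at the expected utility of every nonconstant $u$, and these levels are dense in $I$. A rule therefore has at most one scale, up to increasing affine transformations.

**LEMMA 2.** *Let $C$ have full range, and let $\phi$ be smooth with $\phi'>0$. Then $\phi$ is a scale for $C$ if and only if there is a function $h$ on $\Delta_m^\circ$ such that, for every $u$, the vector $C(u)$ is the unique maximizer of*

$$\phi(x\cdot u)+h(x).\tag{4}$$

*In that case $u\mapsto(C(u),\pi(u))$ has a smooth inverse $\hat u(x,v)$, and $h$ can be chosen smooth, with*

$$dh(x)=-\phi'(v)\,\hat u(x,v)\cdot dx\qquad\text{for every }v\in I.\tag{5}$$

*Proof.* Suppose that $\phi$ is a scale. The map $(C,\pi)$ is injective by Lemma 1(ii). Its derivative is injective because $\nabla\pi\cdot k=1$. By full range it is a diffeomorphism onto $\Delta_m^\circ\times I$. Since $x\cdot\hat u(x,v)=v$,

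$$d\,V(\hat u)=\phi'(v)\,x\cdot d\hat u=\phi'(v)\,(dv-\hat u\cdot dx).$$

Hence $V(\hat u(x,v))=\phi(v)+h(x)$ for a smooth $h$ satisfying Eq. (5).

Given $u$ and $x$, put $u'=\hat u(x,x\cdot u)$. Expression (4) equals $V(u')$. By Lemma 1(ii) it is at most $V(u)$, with equality exactly when $u'=u$, that is, when $x=C(u)$.

Conversely, let $V(u)$ be the maximum of (4). Then

$$\phi(C(u)\cdot u')-\phi(C(u)\cdot u)\le V(u')-V(u)\le\phi(C(u')\cdot u')-\phi(C(u')\cdot u).$$

Letting $u'\to u$ and using the continuity of $C$ gives Eq. (2). ■

When $\phi$ is linear, (4) is the perturbed utility model of Hofbauer and Sandholm (2002). For the power rule of Chen *et al.* it is

$$\log(x\cdot u)-\log\|x\|_{1+1/\mu}.$$

At $\mu=1$ this is the logarithm of the payoff in the unit-sphere games of Tang and Zhang (2015).

## 4. THE DYNAMIC ADJUSTMENT PROCESS

The game is now played repeatedly, starting from arbitrary beliefs $\bar P_1\in S$. In period $t$ the players draw pure strategies independently from $\beta(\bar P_t)$. With $\alpha_t\in S$ denoting the realized profile, the empirical distributions obey

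$$\bar P_{t+1}=\bar P_t+\frac{\alpha_t-\bar P_t}{t+1}.$$

We say that *fictitious play converges* if the distance from $\bar P_t$ to the set of equilibria tends to zero. The associated differential equation is

$$\dot s=\beta(s)-s.\tag{6}$$

Its rest points are the equilibria. An *attractor* is a nonempty compact invariant set that uniformly attracts one of its neighborhoods.

We use three results from stochastic approximation. They apply because $\beta$ is smooth and, in a given game, every pure strategy has probability bounded away from zero. In particular, every finite history is possible, and the noise is bounded and uniformly nondegenerate.

**(S1)** Almost surely, the limit set of $\bar P_t$ is compact, connected, invariant, and internally chain transitive for Eq. (6). Such a set consists of rest points if some continuous function increases strictly along nonstationary paths and its values at rest points form a set with empty interior (Benaïm, 1999, Propositions 4.1, 4.2, and 6.4, and Theorem 5.7).

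**(S2)** Each attractor of Eq. (6) contains the limit set with positive probability (Benaïm, 1999, Theorem 7.3).

**(S3)** The probability that $\bar P_t$ converges to a given rest point is zero if that point is *linearly unstable*, meaning that its Jacobian has an eigenvalue with positive real part (Pemantle, 1990; Brandière and Duflo, 1996).

### 4.1. Global Convergence

**THEOREM 1.** *If the rules in $\mathcal F$ have full range and a common scale, then fictitious play converges with probability one in every team game for $\mathcal F$. If the equilibria are isolated, beliefs and choice probabilities converge almost surely to one of them.*

*Proof.* Take $h_i$ and $\hat u^i$ from Lemma 2. On the interior of $S$ define

$$\Lambda(s)=\phi(\Pi(s))+\sum_ih_i(s^i).$$

Abbreviate $U^i=U^i(s)$ and $\hat u^i=\hat u^i(s^i,\Pi(s))$. By Eq. (5),

$$d\Lambda=\phi'(\Pi)\sum_i(U^i-\hat u^i)\cdot ds^i.$$

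We have $C^i(\hat u^i)=s^i$ and $s^i\cdot(U^i-\hat u^i)=0$. Therefore, along Eq. (6),

$$\dot\Lambda=\phi'(\Pi)\sum_i(U^i-\hat u^i)\cdot C^i(U^i).$$

By Lemma 1(ii) this is positive unless $U^i=\hat u^i$ for all $i$. By the definition of $\hat u^i$, those equalities hold exactly at equilibria. Equilibria are thus critical points of the smooth function $\Lambda$, and by Sard's theorem their values form a null set.

Let $\eta>0$ be a lower bound on all coordinates of $\beta$. The profiles with all coordinates at least $\eta$ form a compact forward invariant set that contains every invariant set. Applying (S1) there proves the first assertion. The second follows because the limit set is connected and $\beta$ is continuous. ■

In particular, power players converge in every game with a positive common payoff, however large and however different their parameters $\mu_i$ may be.

### 4.2. Failure of Convergence

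Throughout this subsection and the next, $\mathcal F$ is rich and has no common scale. Full range is not assumed.

Let $c$ be the function in Definition 2 or, if $I=\mathbb R$, the sensitivity of any rule in $\mathcal F$. An antiderivative of $c$ is not a common scale. Hence there is a rule $C\in\mathcal F$ for which

$$G(u)=c(\pi(u))\,C(u)$$

is not a gradient. Since $I^m$ is convex, there are a point $\bar u$ and vectors $w_1,w_2$ with

$$w_1\cdot DG(\bar u)\,w_2\ne w_2\cdot DG(\bar u)\,w_1.\tag{7}$$

Our games have one *leader*, who uses $C$, and $d$ large groups of nearly indifferent players. The state $z\in\mathbb R^d$ of the groups determines the leader's utility vector $u(z)$, and we are free to design this dependence. With $x$ denoting the leader's mixed strategy, the dynamic will be close to

$$\dot z=-z+c\bigl(x\cdot u(z)\bigr)\,Du(z)^{\mathsf T}x,\qquad\dot x=C(u(z))-x.\tag{8}$$

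Once the leader has adjusted, the second term in $\dot z$ is $Du^{\mathsf T}G(u)$. Because $G$ is not a gradient, this term can keep pushing the groups around a closed curve.

**LEMMA 3.** *Let $u:\mathbb R^d\to I^m$ be a periodic trigonometric polynomial. For all large $N$ there are a team game $\Gamma_N$ for $\mathcal F$, with $1+dN$ players, and a differential equation $\Sigma_N$ in $(z,x)$ with the following properties.*

*(i) The domains of $\Sigma_N$ increase to $\mathbb R^d\times\Delta_m$. On compact sets, $\Sigma_N$ converges to Eq. (8) with all derivatives. Its rest points are bounded independently of $N$.*

*(ii) The equilibria of $\Gamma_N$ correspond one to one to the rest points of $\Sigma_N$. A linearly unstable rest point gives a linearly unstable equilibrium.*

*(iii) The flow on any attractor of $\Sigma_N$ is topologically conjugate to the flow on an attractor of Eq. (6) for $\Gamma_N$, with $x$ corresponding to the leader's strategy.*

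*Proof.* Write $u(z)=\sum_lb_le^{\mathrm i\,\omega_l\cdot z}$, where $\omega_l\in\mathbb R^d$, $b_l\in\mathbb C^m$, and the nonconstant terms come in conjugate pairs. All players other than the leader use one rule $C^0\in\mathcal F$ with sensitivity $\lambda c$. If $I=\mathbb R$, take $\lambda=1$. Otherwise $\lambda$ is chosen below.

Let $p_0=C^0_1(v\mathbf 1)$. Let $p_{aj}$ be the probability that member $j$ of group $a$ gives to her first strategy, and put $z_{aj}=\sqrt{N/\lambda}\,(p_{aj}-p_0)$. Define

$$\Pi=\sum_l(b_l\cdot x)\prod_{a=1}^d\prod_{j=1}^N\Bigl(1+\frac{\mathrm i\,\omega_{la}z_{aj}}N\Bigr).\tag{9}$$

This function is real and affine in each player's strategy, so it is the expected payoff of a finite game.

We first check that the payoffs lie in $I$. For real $\tau$ we have $|\log(1+\mathrm i\tau)-\mathrm i\tau|\le\tau^2/2$. Also $|z_{aj}|\le\sqrt{N/\lambda}$. Hence, with $\bar z$ the vector of group averages,

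$$|\Pi-x\cdot u(\bar z)|\le\sum_l|b_l|\,\bigl(e^{|\omega_l|^2/2\lambda}-1\bigr).$$

The range of $u$ is compact. If $I\neq\mathbb R$, fix $\lambda$ so large that this bound keeps all payoffs in a compact subinterval of $I$, independent of $N$. If $I=\mathbb R$, this is automatic.

Put $Q_{aj}=N\,\partial\Pi/\partial z_{aj}$. Every subproduct in the $l$th term of Eq. (9) has modulus at most $e^{|\omega_l|^2/2\lambda}$. Thus $Q_{aj}=O(1)$, and the derivatives of $\Pi$ and $Q_{aj}$ with respect to any one $z_{a'j'}$ are $O(1/N)$, uniformly on $S$.

Member $(a,j)$ faces the utility vector $v\mathbf 1+\tau e_1$, where

$$\tau=Q_{aj}/\sqrt{\lambda N},\qquad v=\Pi-p_{aj}\tau.$$

By (A2) we may write $C^0_1(v\mathbf 1+\tau e_1)=p_0+\lambda\tau\chi(v,\tau)$, where $\chi$ is smooth and $\chi(v,0)=c(v)$. Equation (6) therefore gives

$$\dot z_{aj}=-z_{aj}+R_{aj},\qquad R_{aj}=Q_{aj}\,\chi(v,\tau).\tag{10}$$

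For a constant $K$ independent of $N$, we have $|R_{aj}|\le K$ and $|\partial R_{aj}/\partial z_{a'j'}|\le K/N$.

Interchanging $z_{aj}$ and $z_{aj'}$ turns $R_{aj}$ into $R_{aj'}$. Hence

$$|R_{aj}-R_{aj'}|\le\frac{2K}N\,|z_{aj}-z_{aj'}|.$$

For $N\ge4K$, differences within groups decay at rate at least $1/2$. Let $S'$ be the set of profiles at which $z_{aj}$ has a common value $z_a$ within each group. It is forward invariant, and it contains every *complete* path, that is, every path that stays in $S$ for all real times.

The best reply depends only on $x$ and the $z_{aj}$. On $S'$, therefore, $(z,x)$ obeys a closed system, which we call $\Sigma_N$. On this set

$$\Pi=\sum_l(b_l\cdot x)\prod_a(1+\mathrm i\,\omega_{la}z_a/N)^N,\qquad Q_{aj}=\partial\Pi/\partial z_a.$$

This $\Pi$ converges to $x\cdot u(z)$ with all derivatives on compact sets. Together with Eq. (10) and the bound $|R_{aj}|\le K$, this proves (i).

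A complete path of $\Sigma_N$ determines the best replies $\beta(t)$ along it. It then comes from exactly one complete path of Eq. (6), namely

$$s(t)=\int_0^\infty e^{-\tau}\beta(t-\tau)\,d\tau.$$

In particular, rest points correspond to equilibria. The Jacobian of $\Sigma_N$ is a quotient of the Jacobian of Eq. (6) restricted to $S'$, so its eigenvalues are eigenvalues of the full Jacobian. This proves (ii).

Finally, an attractor of $\Sigma_N$ has a compact neighborhood $B$ which it attracts uniformly and which some time-$T$ map sends into its own interior. Consider the profiles with $(\bar z,x)\in B$ and with differences within groups at most $\delta$. For small $\delta$, the time-$T$ map of Eq. (6) sends this set into its interior, by continuity and the decay of differences. The set therefore determines an attractor. This attractor consists of complete paths, so it is the lift of the given one. The projection between them is a continuous bijection of compact sets that commutes with the flows. This proves (iii). ■

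**THEOREM 2.** *If $\mathcal F$ is rich and has no common scale, then some team game for $\mathcal F$ has a unique equilibrium and, with probability one, the empirical distributions in that game have no limit.*

*Proof.* Take $d=2$. The rest points of Eq. (8) correspond to the zeros of

$$Z(z)=Du(z)^{\mathsf T}G(u(z))-z.$$

A rest point is nondegenerate exactly when $DZ$ is invertible there. The trace of the Jacobian of Eq. (8) is

$$c\,\sum_jx_j\operatorname{tr}\nabla^2u_j+c'\,|Du^{\mathsf T}x|^2-(m+1).\tag{11}$$

We construct $u$ so that there is just one rest point, which is nondegenerate and has positive trace.

Let $W$ be the matrix with columns $w_1,w_2$ from Eq. (7). Put

$$\bar z=\varepsilon W^{\mathsf T}G(\bar u),\qquad u^0(z)=\bar u+\varepsilon W\sin(z-\bar z),$$

where the sine is taken coordinate by coordinate. The corresponding map $Z^0$ vanishes at $\bar z$, and $Z^0(z)+z$ has Lipschitz constant $O(\varepsilon)$. Fix $\varepsilon>0$ so small that $u^0$ takes values in $I^m$ and this constant is at most $1/2$. Then

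$$|Z^0(z)|\ge\tfrac12|z-\bar z|,\qquad DZ^0(\bar z)=-\mathrm{Id}+\varepsilon^2W^{\mathsf T}DG(\bar u)W=-A+B.$$

Here $A$ is symmetric and positive definite. The matrix $B$ is skew-symmetric, and it is nonzero by Eq. (7).

Choose a smooth function $\Psi$ on $\mathbb R$ with compact support and $\Psi(0)=0$. Writing $y=(z-\bar z)/\delta$, let

$$u^\delta(z)=u^0(z)+\frac{\delta^2\,\Psi(y\cdot Ay/2)}{c(\pi(\bar u))}\,\mathbf 1,$$

with the added bump repeated so that $u^\delta$ has the same periods as $u^0$. The corresponding map $Z^\delta$ equals $Z^0$ outside the bumps and differs from it by $O(\delta)$ everywhere. For small $\delta$, its zeros therefore lie in the bump at $\bar z$.

Since $\mathbf 1\cdot G(u)=c(\pi(u))$, as $\delta\to0$ we have

$$\delta^{-1}Z^\delta(\bar z+\delta y)\longrightarrow\bigl[(\Psi'(y\cdot Ay/2)-1)A+B\bigr]y$$

in $C^1$ on compact sets. For every real $\tau$,

$$\det(\tau A+B)=\tau^2\det A+\det B>0.$$

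Thus the limit has a single zero, $y=0$, and it is nondegenerate. For small $\delta$ it follows that $\bar z$ is the only zero of $Z^\delta$ and is nondegenerate.

At this rest point, the first term of (11) is $\Psi'(0)\operatorname{tr}A$, and the other terms depend on neither $\Psi$ nor $\delta$. Choose $\Psi'(0)$ large enough to make the trace positive, and then choose $\delta$ small.

Now approximate $u^\delta$ in $C^2$ by a trigonometric polynomial, using its Fejér means. The rest points remain in a bounded set, so uniqueness, nondegeneracy, and the sign of the trace are preserved. By Lemma 3(i) they hold for $\Sigma_N$ when $N$ is large. By Lemma 3(ii), $\Gamma_N$ has a unique equilibrium, and it is linearly unstable. By (S1), any limit of $\bar P_t$ is almost surely this equilibrium. By (S3), convergence to it has probability zero. ■

### 4.3. Cycles and Complicated Dynamics

The fluctuations in Theorem 2 may be small. We show next that any failure of the common scale, however slight, also permits large and complicated ones.

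Call a compact invariant $C^2$ manifold without boundary *normally attracting* if there are numbers $b>2a\ge0$ with two properties. The linearized flow on its tangent bundle is $O(e^{a|t|})$ for all $t$. The induced flow on its normal bundle is $O(e^{-bt})$ for $t\ge0$. We need two facts about such manifolds.

**(N1)** A normally attracting manifold is an attractor. Every vector field sufficiently close in $C^2$ has a normally attracting manifold that is $C^2$ close to it, on which the induced vector field is $C^1$ close to the original one (Fenichel, 1971; Hirsch, Pugh, and Shub, 1977, Theorem 4.1).

**(N2)** Let $Y_\sigma$ be a smooth family of vector fields. Let $\mathcal N$ be a smooth manifold of rest points of $Y_0$ whose transverse eigenvalues have negative real parts. The *reduced field* is the projection of $\partial_\sigma Y_\sigma|_{\sigma=0}$ onto $T\mathcal N$ along the stable directions. Suppose it has a normally attracting manifold $\mathcal M$, possibly all of $\mathcal N$. Then, for small $\sigma>0$, $Y_\sigma$ has a normally attracting manifold tending to $\mathcal M$ in $C^2$, on which $Y_\sigma/\sigma$ tends to the reduced field in $C^1$.

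Fact (N2) follows from Fenichel (1979, Theorem 9.1). That theorem provides, over any compact part of $\mathcal N$, a locally invariant manifold of any prescribed finite smoothness on which $Y_\sigma/\sigma$ converges to the reduced field. One applies (N1) within this manifold. The rates so obtained are of order $\sigma$, while the remaining directions contract at a rate bounded away from zero. The linearized normal flow is block triangular, so normal attraction holds in the whole space.

**THEOREM 3.** *Suppose that $\mathcal F$ is rich and has no common scale, and let $C$ be the rule chosen in Section 4.2. Let $X$ be a nowhere vanishing smooth vector field on a compact manifold $M$ without boundary. Let $\Xi$ be a finite subset of the range of $C$, and let $\eta>0$. Then there is a team game for $\mathcal F$, with a leader using $C$, in which Eq. (6) has an attractor $\mathcal A$ with the following properties.*

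*(i) After a constant rescaling of time, the flow on $\mathcal A$ is topologically conjugate to the flow of a nowhere vanishing vector field within $\eta$ of $X$ in $C^1$.*

*(ii) On every path in $\mathcal A$, the leader's strategy comes within $\eta$ of each point of $\Xi$ at arbitrarily late times.*

*With positive probability, $\bar P_t$ approaches $\mathcal A$ and the leader's empirical distribution comes within $\eta$ of each point of $\Xi$ infinitely often.*

*Proof.* **Step 1.** We find smooth maps $u:M\to I^m$ and $\Phi:M\to\mathbb R$ such that the one-form

$$\theta=G(u)\cdot du+d\Phi\quad\text{satisfies}\quad\theta(X)>0.\tag{12}$$

In addition, $C(u)$ will visit every point of $\Xi$ along every orbit segment of unit duration.

First, there is a smooth $p:M\to\mathbb R$ that is constant on no orbit segment. To see this, embed $M$ in a Euclidean space and let $\mathcal P$ be the space of polynomials of degree at most $n=\dim M+1$. For each $y\in M$, the linear map $p\mapsto(Xp,\dots,X^np)(y)$ sends $\mathcal P$ onto $\mathbb R^n$. Indeed, the powers of an affine function that vanishes at $y$, and has nonzero derivative along $X$ there, give an invertible triangular matrix. The pairs $(y,p)$ at which this map vanishes thus form a manifold of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ misses some $p$, and that $p$ has the required property.

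Let $X_t$ denote the flow of $X$, and put

$$F=(Xp)^2,\qquad\bar F=\int_0^1F\circ X_t\,dt,\qquad\Phi_0=\int_0^1(1-t)\,F\circ X_t\,dt.$$

Then $\bar F>0$ on $M$, and integration by parts gives $X\Phi_0=\bar F-F$.

Next take a smooth loop in $I^m$ that passes through a preimage of each point of $\Xi$. Let it also pass, at another time, through $\bar u$ with velocity $w_1$. Displace a short arc at $\bar u$ by $qw_2$ times a nonnegative bump function. This gives loops $\gamma(\tau,q)$, for $\tau\in\mathbb R/\mathbb Z$ and small $q$, which visit the chosen preimages at fixed values of $\tau$.

Let $L(q)$ be the integral of $G\cdot du$ around the loop $\gamma(\cdot,q)$. Then $L'(0)$ is the integral of the bump function times $\dot\gamma\cdot DG\,w_2-w_2\cdot DG\,\dot\gamma$. By Eq. (7) it is nonzero if the arc is short. Separating the coefficient of $d\tau$ into its mean and the derivative of a periodic function, we may write

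$$G(\gamma)\cdot d\gamma=L(q)\,d\tau+dE(\tau,q)+H(\tau,q)\,dq,$$

where $E$ and $H$ are smooth and periodic in $\tau$.

For a small fixed $\varepsilon>0$, define $q:M\to\mathbb R$ by $L(q)=L(0)+\varepsilon Xp$. For a large number $\ell$, put

$$u=\gamma(\ell p,q),\qquad\Phi=\ell\varepsilon\Phi_0-\ell L(0)p-E(\ell p,q).$$

Then

$$\theta(X)=\ell\varepsilon\bar F+H(\ell p,q)\,Xq.$$

The last term is bounded independently of $\ell$, so Eq. (12) holds for large $\ell$. The oscillation of $p$ over unit orbit segments has a positive minimum. For large $\ell$, therefore, $\ell p$ makes a full turn along each such segment, which gives the required visits.

**Step 2.** We make $X$ the motion generated by $\theta$. Define a Riemannian metric $g$ by making $X$ orthogonal to $\ker\theta$, setting $g(X,X)=\theta(X)$, and using any smooth metric on $\ker\theta$. Then $g^{-1}\theta=X$.

By Nash (1956), every compact smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Apply the map $\tau\mapsto R(\cos(\tau/R),\sin(\tau/R))$ to each coordinate, with $R$ large. We obtain an isometric embedding $\iota_0:M\to\mathbb R^d$ whose norm is a constant $\varrho$. For small $\kappa>0$ put

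$$\iota=\kappa^{-1/2}\bigl(1-2\kappa\Phi/\varrho^2\bigr)^{1/2}\iota_0.$$

This is an embedding with $-d|\iota|^2/2=d\Phi$. It induces the metric $g_\kappa/\kappa$, where $g_\kappa$ is smooth in $\kappa$ and $g_0=g$.

On $M\times\Delta_m^\circ$ consider the system

$$\dot y=\kappa\,g_\kappa^{-1}\bigl[d\Phi+c(x\cdot u(y))\,x\cdot du\bigr],\qquad\dot x=C(u(y))-x.\tag{13}$$

At $\kappa=0$ the graph $x=C(u(y))$ consists of rest points with transverse eigenvalues $-1$. The reduced field is $g^{-1}\theta=X$. By (N2), for small $\kappa$, Eq. (13) has a normally attracting copy of $M$. On it the field divided by $\kappa$ is as close to $X$ as we wish, and $x$ is as close to $C(u(y))$ as we wish. Fix such a $\kappa$.

**Step 3.** We realize Eq. (13) within Eq. (8) by penalizing departures from $\iota(M)$. In a tubular neighborhood write $z=\iota(y(z))+\zeta(z)$, with $\zeta(z)$ normal to $\iota(M)$. For $\sigma>0$ let the leader's utility vector be

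$$\tilde u(z)=u(y(z))-\frac{|\zeta(z)|^2}{2\sigma}\,\mathbf 1.$$

Put $\zeta=\sigma\nu$. For bounded $\nu$ and small $\sigma$, this vector lies in $I^m$. Since $\nabla|\zeta|^2/2=\zeta$, the first part of Eq. (8) becomes $\dot z=Y$, where

$$Y=-\iota(y)-\sigma\nu+c\bigl(x\cdot u(y)-\sigma|\nu|^2/2\bigr)\bigl[\nabla_z\bigl(x\cdot u(y(z))\bigr)-\nu\bigr].$$

With primes denoting derivatives in the time variable $t/\sigma$, the whole system is

$$y'=\sigma\,Dy(z)\,Y,\qquad\nu'=D\zeta(z)\,Y,\qquad x'=\sigma\bigl[C\bigl(u(y)-\sigma|\nu|^2\mathbf 1/2\bigr)-x\bigr].$$

This is a family of vector fields on the product of the normal bundle and $\Delta_m^\circ$. For bounded $\nu$ it is smooth through $\sigma=0$.

At $\sigma=0$, the map $D\zeta$ is the normal projection, denoted by $\perp$, and the gradient term in $Y$ is tangent to $\iota(M)$. Thus $y$ and $x$ are constant, while

$$\nu'=-\iota(y)^\perp-c(x\cdot u(y))\,\nu.$$

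The rest points form a graph over $M\times\Delta_m^\circ$, with transverse eigenvalues $-c<0$. The stable directions are those of $\nu$. In the reduced field, $\dot y$ is therefore the tangential part of $Y$, and the reduced field is exactly Eq. (13). By (N2), for small $\sigma$ the manifold of Step 2 persists as a normally attracting manifold of Eq. (8) with utility vector $\tilde u$. Fix such a $\sigma$.

**Step 4.** Leave $\tilde u$ unchanged near the $z$-projection of this manifold. Outside a larger neighborhood, make it constant by taking a smooth convex combination with a fixed point of $I^m$. Extend it periodically with a large period, and approximate it in $C^3$ by a trigonometric polynomial. By (N1) the normally attracting manifold persists. By Lemma 3(i) and (N1) it persists in $\Sigma_N$ for large $N$. Lemma 3(iii) then gives the attractor $\mathcal A$.

Each approximation can be made as accurate as we wish, which proves (i). Unit orbit segments of the resulting field are uniformly close to those of $X$, and $x$ is uniformly close to $C(u(y))$. Hence Step 1 gives (ii), with $\eta/2$ in place of $\eta$ if desired.

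By (S2), the limit set of $\bar P_t$ lies in $\mathcal A$ with positive probability. By (S1) it then contains an entire path in $\mathcal A$, which proves the final assertion. ■

If $M$ is a circle and $C$ has full range, we obtain a stable cycle along which the frequency of each of the leader's strategies swings between nearly zero and nearly one. If $X$ is the geodesic flow of a closed surface of negative curvature, which is structurally stable, we obtain a chaotic attractor.

### 4.4. The Characterization

The preceding results combine as follows.

**THEOREM 4.** *For a rich family $\mathcal F$ of choice rules with full range, the following are equivalent.*

*(i) Fictitious play converges with probability one in every team game for $\mathcal F$.*

*(ii) Fictitious play converges with positive probability in every team game for $\mathcal F$.*

*(iii) $\mathcal F$ has a common scale.*

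*(iv) There is a smooth $\phi$ with $\phi'>0$ such that each $C\in\mathcal F$ selects the unique maximizer of $\phi(x\cdot u)+h_C(x)$, for some function $h_C$.*

*Proof.* Lemma 2 gives the equivalence of (iii) and (iv). Theorem 1 shows that (iii) implies (i), and (i) implies (ii). Theorem 2 shows that (ii) implies (iii). ■

For ratio rules the condition can be solved explicitly, and full range need not be assumed.

**COROLLARY 1.** *Let $\mathcal F$ be a rich family of ratio rules, each with at least three strategies. Fictitious play converges almost surely in every team game for $\mathcal F$ if and only if, up to constant factors, one of the following holds:*

*(i) every weight is of the form $e^{\mu v}$;*

*(ii) every weight is of the form $(v-b)^\mu$, with the same real number $b\le\inf I$;*

*(iii) every weight is of the form $(b-v)^{-\mu}$, with the same real number $b\ge\sup I$.*

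*The parameter $\mu>0$ may differ across rules.*

*Proof.* The listed rules are restrictions of those in Table I, which have full range and a common scale. Theorem 1 gives convergence.

Conversely, convergence implies a common scale by Theorem 2. For a ratio rule put $\rho=f/f'$. Differentiating Eq. (1) shows that $(\rho(u_1),\dots,\rho(u_m))$ lies in the kernel of $DC(u)$. Since $m\ge3$, Eq. (3) implies that any three points on the graph of $\rho$ are collinear. Thus $\rho$ is affine.

Equation (3) then gives $r=\rho'/\rho$, so $\rho$ is proportional to $1/\phi'$. The functions $\rho$ of all rules in $\mathcal F$ are therefore multiples of one positive affine function on $I$. Integrating $f'/f=1/\rho$ gives (i), (ii), or (iii), according as its slope is zero, positive, or negative. ■

When $I=(0,\infty)$, case (iii) is unavailable. When $I=\mathbb R$, only the exponential rule remains. The common origin in (ii) matters: Theorem 2 applies as soon as one rule with a different origin, or one exponential rule, is added to the family of all power rules with a given origin.

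Our last result concerns exact potential games. In these games each player's payoff differs from a common function by a term that does not depend on his own strategy. The sufficiency part is essentially the theorem of Hofbauer and Sandholm (2002), and the necessity part is its converse.

**COROLLARY 2.** *Let $C$ be a choice rule on $\mathbb R$ with full range. Fictitious play converges almost surely in every exact potential game whose players all use $C$ if and only if $C(u)$ is the unique maximizer of $x\cdot u+h(x)$, for some function $h$.*

*Proof.* If $C$ has this form, then $r=0$. By Eq. (3), $C$ ignores common additions to all utilities. Play is then the same as in the team game whose payoff is the potential, and Theorem 1 applies.

Conversely, consider the family of rules $C(\cdot+b\mathbf 1)$, $b\in\mathbb R$. Its team games are exact potential games played with the rule $C$. By Theorem 2 it has a common scale $\phi$. Every translate of $\phi$ is then a scale for $C$, so $r$ is constant by Lemma 1(i). Normalize $\phi'(v)=e^{-rv}$.

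Fix an interior $x\ne C(0)$. The vector $w=\phi'(v)(\hat u(x,v)-v\mathbf 1)$ is orthogonal to $x$, and by Eq. (5) it does not depend on $v$. It is nonzero by (A2), so it has entries of both signs. Lemma 1(i) requires $\mathbf 1+re^{rv}w$ to be positive for every real $v$. This forces $r=0$, and Lemma 2 completes the proof. ■

## 5. CONCLUSION

The random choice interpretation of bounded rationality begins with players who maximize nothing. Under the assumptions of Theorem 4, however, players who can be relied upon to reach equilibrium when their interests coincide must behave as if they were maximizers, and they must share a scale of utility. Their degrees of rationality and their tastes for randomization may differ freely. For the power rule, convergence in these games thus places no bound on rationality, but it does require agreement about the utility origin.

Some questions remain open. Our counterexamples use many players, and we have not identified the rules that guarantee convergence for a fixed number of them. Nor have we proved necessity when both the utility interval and the sensitivity of the rules are restricted. The corresponding characterization for zero-sum games is a separate problem, because the players there do not share the expected payoff on which the scale depends.
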